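# Accelerated Gradient-Free Minimization in Arbitrary Norms, With and Without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex functions that are smooth in a Euclidean norm, the accelerated random search of Nesterov and Spokoiny has expected error $O(n^2/k^2)$ after $k$ function values, where $n$ is the dimension. We obtain this rate by a deterministic method in all $\ell_p$ and Schatten $p$-norms, $2\le p\le\infty$, with an absolute constant. For an arbitrary norm, the same method has error $O(n^4\ln^3n/k^3)$ for $k\le n^2$. Together with the conditional gradient bound $O(n/k)$, this is optimal for deterministic methods in the worst norm, up to logarithms, for all relative errors down to $1/n$. In contrast, a random method has expected error $O(n^2/k^2)$ in every norm. Thus randomization gives a polynomial advantage, and we determine its size.

**Keywords** Convex optimization · Derivative-free methods · Random methods · Non-Euclidean norms · Complexity bounds

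**Mathematics Subject Classification** 90C25 · 90C56 · 68Q25

## 1 Introduction

### 1.1 Motivation

Let $E$ be an $n$-dimensional space with a known norm $\|\cdot\|$. Consider the problem
$$f^*=\min_{x\in E}f(x),\qquad \|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\quad x,y\in E, \tag{1}$$
where $f$ is convex and has a minimizer $x^*$ with $\|x^*-x_0\|\le R$. We count the exact values of $f$ needed to find a point with $f(x)-f^*\le\epsilon$. Put $H=LR^2/\epsilon\ge1$.

For a Euclidean norm, Nesterov and Spokoiny [13, Theorem 9] achieve this accuracy in expectation with $O(n\sqrt H)$ values. Dorn et al. [7] recently proved that this order is optimal for $32\le H\le n^2$. In this setting randomization is dispensable, since the fast gradient method with finite differences has the same complexity.

For other norms, the standard approaches are much more expensive.

- Passing to a Euclidean norm multiplies the bound by the distortion between the two norms, which can reach $\sqrt n$. This is the bound for general norms recorded in [7, Table 1].
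- The conditional gradient method with finite differences needs $O(nH)$ values. In $\ell_p$, $p\ge2$, the best gradient methods give $O(nH^{p/(p+2)})$. In high dimension, their iteration counts are optimal up to logarithms [10].
- Protasov's method [15] needs $O(n^2\ln n\ln(2H))$ values.

Random directions can profit from a small trace of the Hessian [17], which is helpful in norms such as $\ell_\infty$. That effect comes from averaging and gives no worst-case guarantee. We therefore ask how far the theorem of [13] extends beyond Euclidean norms, and where it needs randomness.

For $C\le H\le n$, our answers are as follows.

| Norm | Methods | Number of values |
|---|---|---|
| $\ell_p$ or Schatten, $2\le p\le\infty$ | deterministic | $\Theta(n\sqrt H)$ |
| worst norm | deterministic | $\min\{nH,\ n^{4/3}H^{1/3}\}$, within a factor $O(\ln n)$ on each side |
| worst norm | random | $\Theta(n\sqrt H)$ |

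The upper bounds remain valid for $H\le n^2$. For example, at $H=n$ the three approaches above need order $n^2$ values or more, already in $\ell_\infty$. Our deterministic method needs $O(n^{3/2})$ values there, and $O(n^{5/3}\ln n)$ in any norm.

The main tool is a recursive procedure that computes a proximal step from $O(n)$ values. Its deeper levels are called more often, but they recover gradient differences from fewer measurements, so the total cost is a geometric series.

Several ingredients come from earlier work. The accelerated proximal framework is due to Monteiro and Svaiter [12], and our damping rule adapts the one in [6]. Compressed sensing was applied to sparse gradients in [5]; we assume no sparsity. Gaussian smoothing of a support function was used as a regularizer in [1], and local stability of smoothed Hessians was exploited in [11].

The lower bound combines the smoothed maximum of [10] with the wall function of [4]. See [16] for a related Euclidean construction. The random method uses the log-determinant barrier of [8] and square-root sampling as in [2]. Matching the sampling law to a barrier is a standard idea in linear bandits [3].

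### 1.2 Contents

Section 2 introduces the Euclidean structures needed by the deterministic method. Their construction is given in the Appendix. In Sect. 3 we compute proximal steps from function values, and in Sect. 4 we prove the main upper bounds. Section 5 contains the matching lower bound. Section 6 treats random search.

### 1.3 Notation

We assume $n\ge3$. The letters $C,c$ denote positive absolute constants. By shifting and scaling, we take $x_0=0$, $L=R=1$ and $\epsilon=1/H$. Computations that do not involve $f$ are exact and free.

A forward difference with step $\mu$ approximates $\langle\nabla f(x),u\rangle$ within $\frac\mu2\|u\|^2$. Hence $n+1$ values give $\nabla f(x)$ with any prescribed accuracy.

Put $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $g=\nabla f(x)-\nabla f(y)$. A gradient step from $x$ for the nonnegative function $D(\cdot,y)$ gives the first inequality below, and symmetrization gives the second:
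$$\|g\|_*^2\le2D(x,y),\qquad \|g\|_*^2\le\langle g,x-y\rangle. \tag{2}$$

Euclidean norms are denoted by $|\cdot|$. When one is fixed, we use it to identify $E$ with $E^*$. Then (2) implies
$$\|g\|_*\le\frac1{2\sqrt\lambda}\,|g+\lambda(x-y)|,\qquad\lambda>0. \tag{3}$$

Finally, let $A\ge0$, $a>0$ and $y=(Ax+az)/(A+a)$. Linearization at an arbitrary point $u$ gives
$$(A+a)(f(u)-f^*)\le A(f(x)-f^*)-AD(x,u)+a\langle\nabla f(u),z-x^*\rangle+(A+a)\langle\nabla f(u),u-y\rangle. \tag{4}$$
This holds for every differentiable convex function with a minimizer.

## 2 Compatible Norms and Gaussian Smoothing

Let $\kappa\ge1$. We call a Euclidean norm on $E^*$ *$\kappa$-compatible* if for every $t>0$ there is a subspace $V_t\subseteq E^*$ with
$$\operatorname{codim}V_t\le\kappa nt^{-3/4},\qquad |g|^2\le t\|g\|_*^2\quad\text{for }g\in V_t. \tag{5}$$
For $t\le1$ we can always take $V_t=\{0\}$. For $t_0=(2\kappa n)^{4/3}$, necessarily $V_{t_0}=E^*$. Thus (2) gives
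$$|\nabla f(x)-\nabla f(y)|\le t_0|x-y|. \tag{6}$$

A *$(\Gamma,\rho,\kappa)$-smoothing* of the dual norm consists of a differentiable convex function $\omega$ on $E^*$ and $\kappa$-compatible norms $|\cdot|_s$, $s\in E^*$, such that
$$\omega(s)\ge\|s\|_*,\qquad\omega(0)\le\Gamma, \tag{7}$$
$$\omega(s+v)\le\omega(s)+\langle v,\nabla\omega(s)\rangle+\tfrac12|v|_s^2\quad\text{whenever }|v|_s\le\rho. \tag{8}$$

**Theorem 1**

1. *Let $2\le p\le\infty$. After rescaling, the $\ell_p$-norm and the Schatten $p$-norm on square matrices admit smoothings with $\Gamma=\frac12$, $\rho=\infty$ and $\kappa\le C$.*
2. *For every norm and every $\sigma\ge n^{-1/2}\ln n$, there is a smoothing with*
$$\Gamma\le C\sigma\sqrt n\ln n,\qquad\rho^2\ge\frac{c\sigma^2}{\ln n},\qquad\kappa\le C.$$

Rescaling the norm does not change $H$. In the second statement, $\omega$ is a Gaussian approximation of $\|\cdot\|_*$. The proof is in the Appendix.

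## 3 Gradient-Free Proximal Oracles

Throughout this section, a $\kappa$-compatible norm is fixed. All procedures are deterministic.

**Lemma 1** *Let $g=\nabla f(x)-\nabla f(p)$ and $t,\delta>0$. From at most $4\kappa nt^{-3/4}$ values we can compute $\hat g$ with*
$$|\hat g-g|\le2\sqrt t\,\|g\|_*+\delta.$$

*Proof* Let $m=\operatorname{codim}V_t$. If $m=0$, take $\hat g=0$. Otherwise, let $u_1,\dots,u_m$ be a basis of $V_t^\perp$. Forward differences at $x$ and $p$ use $2m+2\le4m$ values. They yield the numbers $\langle g',u_i\rangle$ for some $g'$, and $g'\to g$ as $\mu\to0$, uniformly in $f$.

Let $\hat g$ have the least dual norm among all vectors with these scalar products. Then $\hat g-g'\in V_t$ and $\|\hat g-g'\|_*\le2\|g'\|_*$. Apply (5) and choose $\mu$ small enough. □

The next lemma is the key step.

**Lemma 2** *For every $\lambda>0$ there is a procedure $\mathcal S_\lambda(p,q)$ that uses at most $C\kappa n\lambda^{-3/4}$ values and returns $x$ with*
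$$|\nabla f(x)-\nabla f(p)+\lambda(x-p)-q|\le\tfrac12|q|. \tag{9}$$

*Proof* If $q=0$ or $\lambda\ge2t_0$, return $p+q/\lambda$. By (6) this is correct, and it needs no values.

Otherwise we use recursion. Let $b$ be a large absolute integer, and put
$$\zeta=b^{-11},\qquad\eta=32b^{-3},\qquad\ell=\lceil\log_2(1/\zeta)\rceil.$$
Write $x=p+|q|h/\lambda$, and define
$$F(h)=\frac{\nabla f(x)-\nabla f(p)+\lambda(x-p)-q}{|q|}.$$
Then $F=\nabla\Phi$ for a 1-strongly convex function $\Phi$. Since $|F(0)|=1$, its minimizer satisfies $|\bar h|\le1$. We need a point with $|F(h)|\le\frac12$.

*Estimates.* Apply Lemma 1 with $t=\zeta^2\lambda/4$ and $\delta=\zeta|q|/2$. By (3), at any $h$ we obtain an estimate with
$$|\hat F(h)-F(h)|\le\zeta(1+|F(h)|). \tag{10}$$
Its cost is at most $C_b\kappa n\lambda^{-3/4}$, where $C_b$ depends only on $b$.

*Proximal loop.* Let $r\in\{b,b^8\}$ and $|y-\bar h|\le3$. Put $G(h)=F(h)+r(h-y)$. Since $\langle F(h),h-\bar h\rangle\ge0$,
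$$|F(h)|\le|F(h)+r(h-\bar h)|\le|G(h)|+r|y-\bar h|. \tag{11}$$

Start at $h=0$, where $|G|\le5r$, and repeat the following $\ell$ times: compute the estimate $\hat G(h)$ from (10), and replace $x$ by $\mathcal S_{(1+r)\lambda}(x,-|q|\hat G(h))$.

While $|G(h)|\le5r$, the estimation error is at most $9r\zeta$, by (10) and (11). Hence (9) gives
$$|G(h^+)|\le\tfrac12|\hat G(h)|+9r\zeta\le\tfrac12|G(h)|+\tfrac{27}2r\zeta.$$
The bound $5r$ is therefore preserved, and the loop ends with $|G(h)|\le32r\zeta$. After one more estimate, we have
$$|G(h)|\le\eta,\qquad|\hat F(h)-F(h)|\le\eta,\qquad|h-\bar h|\le\frac{\eta+3r}{1+r}\le3. \tag{12}$$
The last bound holds because $G$ is $(1+r)$-strongly monotone and $|G(\bar h)|\le3r$.

*Acceleration.* Take $r=b^8$, $A_0=0$ and $h_0=z_0=0$. Define $a_k>0$ by $ra_k^2=A_k+a_k=A_{k+1}$. Obtain $h_{k+1}$ from the proximal loop with center
$$y_k=(A_kh_k+a_kz_k)/A_{k+1},$$
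and set $z_{k+1}=z_k-a_k\hat F(h_{k+1})$. Stop at the first $N$ with $A_N\ge64b^2$. Each increment of $\sqrt{A_k}$ lies between $\frac1{2\sqrt r}$ and $\frac1{\sqrt r}$. Thus $N\le16b^5$ and $A_N\le81b^2$.

Let $P_k=2A_k(\Phi(h_k)-\Phi(\bar h))+|z_k-\bar h|^2$ and $g=F(h_{k+1})$. By (12), $2r\langle g,h_{k+1}-y_k\rangle\le\eta^2-|g|^2$. Inequality (4) for $\Phi$ then gives
$$2A_{k+1}(\Phi(h_{k+1})-\Phi(\bar h))+|z_k-a_kg-\bar h|^2\le P_k+a_k^2\eta^2.$$
By the triangle inequality, $\sqrt{P_{k+1}}\le\sqrt{P_k}+2a_k\eta$. Consequently, for large $b$,
$$\sqrt{P_k}\le1+2A_k\eta\le2.$$
Together with (12), this verifies the condition $|y_k-\bar h|\le3$ by induction.

Strong convexity now gives $|h_N-\bar h|\le2/\sqrt{A_N}\le1/(4b)$. Run one last proximal loop with $r=b$ and $y=h_N$. By (11), its output satisfies $|F(h)|\le\eta+\frac14\le\frac12$.

*Cost.* Every recursive call at least doubles $\lambda$, so the recursion is finite. The number of values $m(\lambda)$ satisfies
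$$m(\lambda)\le C_b'\kappa n\lambda^{-3/4}+16b^5\ell\,m((1+b^8)\lambda)+\ell\,m((1+b)\lambda).$$
Fix $b$ so large that also $\ell(16b^{-1}+b^{-3/4})\le\frac12$. Induction on the depth of the recursion gives $m(\lambda)\le2C_b'\kappa n\lambda^{-3/4}$. □

Repeating $\mathcal S_1$ until the residual is small would cost a logarithmic factor. We avoid it by decreasing $\lambda$ gradually.

**Theorem 2** *Given $p,y\in E$ and $\delta>0$, we can find from $C\kappa n$ values a point $u$ with*
$$|\nabla f(u)+u-y|^2\le|u-y|^2+D(p,u)+\delta^2. \tag{13}$$

*Proof* For $\lambda\ge1$, put $G_\lambda(u)=\nabla f(u)+\lambda(u-y)$. Let $\bar u$ be the zero of $G_1$, so that $G_\lambda(\bar u)=(\lambda-1)(\bar u-y)$. For the analysis, define
$$e_\lambda(u)=\tfrac1\lambda|G_\lambda(u)-G_\lambda(\bar u)|,\qquad\Delta=|\bar u-y|+\|\nabla f(\bar u)-\nabla f(p)\|_*+\delta.$$
Monotonicity of $\nabla f$ and (3) give
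$$|u-\bar u|\le e_\lambda(u),\qquad\|\nabla f(u)-\nabla f(\bar u)\|_*\le\tfrac{\sqrt\lambda}2e_\lambda(u),\qquad e_{\lambda/2}(u)\le2e_\lambda(u). \tag{14}$$

First estimate $\nabla f(p)$ within $\delta/50$. A *correction at level $\lambda$* applies Lemma 1 to $\nabla f(u)-\nabla f(p)$, with $t=\lambda/2500$ and tolerance $\delta/50$. By (14), this gives an estimate $\hat G$ with
$$|\hat G-G_\lambda(u)|\le\tfrac\lambda{50}(e_\lambda(u)+2\Delta).$$
The correction then moves to $u^+=\mathcal S_\lambda(u,-\hat G)$. By (9), $|G_\lambda(u^+)|\le\frac12|G_\lambda(u)|+\frac32|\hat G-G_\lambda(u)|$. Therefore
$$e_\lambda(u^+)\le\tfrac23e_\lambda(u)+\left[\tfrac3{50}+\tfrac32\left(1-\tfrac1\lambda\right)\right]\Delta. \tag{15}$$

Choose $J$ with $2^J\ge t_0$, and start from $u=y$. By (6), $e_{2^J}(y)\le2\Delta$. Make two corrections at each of the levels $2^J,2^{J-1},\dots,2$. By (15), two corrections reduce a bound of $60\Delta$ to $30\Delta$. In view of (14), we enter every level, including $\lambda=1$, with $e_\lambda\le60\Delta$.

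Now make 20 corrections at level 1. They give
$$e_1(u)\le\left[60\left(\tfrac23\right)^{20}+\tfrac9{50}\right]\Delta\le\tfrac15\Delta.$$
On the other hand, (14) and (2) imply $\Delta\le|u-y|+\sqrt{2D(p,u)}+\delta+\frac32e_1(u)$. Hence
$$|G_1(u)|=e_1(u)\le\tfrac12\left(|u-y|+\sqrt{2D(p,u)}+\delta\right),$$
and (13) follows by the Cauchy–Schwarz inequality. The total cost is at most $n+1+C\kappa n\sum_{j\ge0}2^{-3j/4}$. □

## 4 Accelerated Deterministic Search

Fix a $(\Gamma,\rho,\kappa)$-smoothing. The following method may use a different Euclidean structure at each iteration.

> **Method $\mathcal{DS}$:** Set $A_0=1$, $x_0=0$, $s_0=0$.
>
> **Iteration $k\ge0$.**
>
> a) Find $a_k>0$ from $2a_k^2=A_k+a_k$. Put $\delta_k=2^{-k}/(4a_k)$, $z_k=\nabla\omega(s_k)$ and $y_k=(A_kx_k+a_kz_k)/(A_k+a_k)$.
>
> b) Compute $u_k$ by Theorem 2 in the norm $|\cdot|_{s_k}$, with $(p,y,\delta)=(x_k,y_k,\delta_k)$.
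>
> c) From $n+1$ values, compute $\hat g_k$ such that $|\hat g_k-\nabla f(u_k)|_{s_k}\le\delta_k$ and $(1+\|z_k\|)\|\hat g_k-\nabla f(u_k)\|_*\le\delta_k^2$.
>
> d) Take the largest $\theta_k\le1$ with $\theta_ka_k|\hat g_k|_{s_k}\le\rho$. Set $A_{k+1}=A_k+\theta_ka_k$ and $s_{k+1}=s_k-\theta_ka_k\hat g_k$. Let $x_{k+1}$ be the better of $x_k$ and $u_k$.

**Theorem 3** *Method $\mathcal{DS}$, stopped when $A_k\ge(\Gamma+1)H$, finds an $\epsilon$-solution of (1). The number of values is at most*
$$C\kappa n\left(\sqrt{(\Gamma+1)H}+\frac{\Gamma+1}{\rho^2}\right). \tag{16}$$

*Proof* Define $P_k=A_k(f(x_k)-f^*)+\omega(s_k)-\langle s_k,x^*\rangle$. By (7), $P_k\ge A_k(f(x_k)-f^*)$ and $P_0\le\Gamma+\frac12$.

Consider one iteration. We drop its index and write $g=\nabla f(u)$ and $|\cdot|=|\cdot|_s$. Since $A\ge1$, we have $1\le a\le a^2\le A$. Expanding the square in (13), we get
$$2\langle g,u-y\rangle\le D(x,u)+\delta^2-|g|^2.$$
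Hence (4) yields
$$(A+a)(f(u)-f^*)\le A(f(x)-f^*)+a\langle g,z-x^*\rangle+a^2(\delta^2-|g|^2).$$
Since $A^+=(1-\theta)A+\theta(A+a)$, the choice of $x^+$ implies
$$A^+(f(x^+)-f^*)\le A(f(x)-f^*)+\theta a\langle g,z-x^*\rangle+\theta a^2(\delta^2-|g|^2).$$
By (8),
$$\omega(s^+)-\langle s^+,x^*\rangle\le\omega(s)-\langle s,x^*\rangle-\theta a\langle\hat g,z-x^*\rangle+\tfrac12\theta^2a^2|\hat g|^2.$$
Step c) gives $|g|^2\ge\frac34|\hat g|^2-3\delta^2$ and $\langle g-\hat g,z-x^*\rangle\le\delta^2$. Adding the last two displays, we obtain
$$P^+\le P-\tfrac14\theta a^2|\hat g|^2+5a^2\delta^2.$$

The last terms sum to less than $\frac12$. Thus $P_k\le\Gamma+1$, which justifies the stopping rule.

If $\theta<1$, then $\theta a^2|\hat g|^2\ge\rho^2$. Since $P_k\ge0$, this happens at most $4(\Gamma+1)/\rho^2$ times. Every other iteration increases $\sqrt A$ by at least $a/(2\sqrt{A+a})>\frac13$. By Theorem 2, each iteration uses $O(\kappa n)$ values. □

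We can now state the main upper bounds.

**Theorem 4** *Problem (1) can be solved with accuracy $\epsilon$ by a deterministic method using at most*

1. *$Cn\sqrt H$ values, for the $\ell_p$-norm or the Schatten $p$-norm on square matrices, $2\le p\le\infty$;*
2. *$Cn^{4/3}H^{1/3}\ln n$ values, for an arbitrary norm and $H\le n^2$.*

*Proof* Substitute the parameters from Theorem 1 into (16). For the second statement, take $\sigma=n^{1/6}H^{-1/3}\ln n$, which is admissible for $H\le n^2$. Both terms in parentheses are then $O((nH)^{1/3}\ln n)$. □

Suppose that $f$ is strongly convex with parameter $\tau>0$. A run with $H=8L/\tau$ halves the bound on the distance to $x^*$. For the norms in the first statement, restarts therefore give the complexity $O(n\sqrt{L/\tau}\,\ln(2LR^2/\epsilon))$. The case $p=2$ recovers the order of both estimates in [13, Theorem 9].

**Remark 1** The first bound is optimal for $C\le H\le n^2$, even among random methods. Indeed, in the Euclidean case with $H\ge32$, every method with success probability $\frac23$ needs $n\min\{n,\sqrt H\}/4096$ values [7, Theorem 2.1].

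We transfer this bound as in [7, Theorem 3.1]. Take the compatible norm from the Appendix, for which $|x|\le\|x\|$. Let $Q$ be the orthogonal projection onto $V_t$ with $t=(2\kappa)^{4/3}$, so that $\dim V_t\ge n/2$. By the Hahn–Banach theorem, every $y\in V_t$ equals $Qx$ for some $x$ with $\|x\|\le\sqrt t\,|y|$. Composition with $Q$ therefore turns a Euclidean problem on $V_t$ into a problem (1), changing $H$ by an absolute factor.

## 5 Lower Bound for Deterministic Search

We now show that Theorem 4.1 cannot be extended to all norms. The queries and the output of a method are unrestricted.

**Theorem 5** *If $C\le H\le n$, there is a norm on $\mathbb R^n$ in which every deterministic method for (1) needs at least*
$$cn\min\left\{\frac H{\ln H},\ \frac{(nH)^{1/3}}{\ln n}\right\}$$
*values in the worst case.*

The norm has to be fixed before the method is chosen. We build it from a family of vectors that is rich enough to resist every method. In this section $|\cdot|$ is the standard Euclidean norm, $B_2$ is its unit ball, and $\gamma=11\sqrt{(\ln n)/n}$.

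**Lemma 3** *For large $n$ there are unit vectors $d_1,\dots,d_M$, $M=n^6$, with the following property. For every orthogonal projection $P$ of rank at least $n/2$ and every set $\mathcal T$ of at most $n^2$ vectors, some index $i$ satisfies*
$$|Pd_i|^2\ge\tfrac14,\qquad|\langle Pd_i,d_l\rangle|\le\gamma\ \ (l\ne i),\qquad|\langle d_i,a\rangle|\le\gamma|a|\ \ (a\in\mathcal T).$$

*Proof* Choose the $d_i$ independently and uniformly on the sphere. For fixed $|a|\le1$ and fixed $P$, concentration on the sphere bounds the probabilities of the events
$$|\langle d_i,a\rangle|>\gamma/2,\qquad|Pd_i|^2<\tfrac13$$
by $2e^{-n\gamma^2/8}$ and $2e^{-cn}$, respectively. Both are at most $n^{-13}$. For each of these events, the probability that it occurs for at least $n^3$ indices is at most $(Mn^{-13})^{n^3}\le n^{-n^3}$.

Next, join $i\ne l$ by an edge if $|\langle Pd_i,d_l\rangle|>\gamma/2$. A graph with at least $2n^3$ non-isolated vertices contains a forest with $n^3$ edges. Removing leaves one at a time shows that a fixed forest appears with probability at most $n^{-13n^3}$. There are at most $M^{2n^3}$ such forests, so this event also has probability at most $n^{-n^3}$.

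Take $1/n$-nets of the sphere and of the set of these projections, the latter in operator norm. Each has at most $(3n)^{n^2}$ elements. By the union bound, some family avoids all three exceptional events on the nets. For arbitrary $P$ and $\mathcal T$, approximation shows that at most $n^3+2n^3+n^5<M$ indices violate the required conditions. □

We also need a smoothed maximum. Fix an integer $T\ge3$ and put $\alpha=1/\ln T$. For a vector $t$ with at most $T$ coordinates, define
$$S_\delta(t)=\max\Big\{\langle p,t\rangle-\frac\delta{1+\alpha}\sum_ip_i^{1+\alpha}:\ p\ge0,\ \sum_ip_i=1\Big\}.$$
This function is convex and nondecreasing, and it has three further properties.

- We have $\max_it_i-\delta\le S_\delta(t)\le\max_it_i$.
- Deleting coordinates with $t_i\le\max_lt_l-\delta$ does not change its value. Indeed, the partial derivatives of the penalty lie in $[0,\delta]$, so their weight can be moved to a largest coordinate without loss.
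- Its gradient is $(e\ln T/\delta)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, the penalty is strongly convex in $\ell_1$, since $\sum p_i^{\alpha-1}h_i^2\ge\|h\|_1^2/\sum p_i^{1-\alpha}\ge\|h\|_1^2/e$.

*Proof of Theorem 5* Let $3\le T\le cn^{2/3}/\ln n$, and put
$$m=\lfloor n/4\rfloor,\qquad\delta=\frac1{100T},\qquad r=\frac\delta{3\gamma}.$$

*The norm.* Consider all signed sums of $T$ distinct vectors $d_i$ that have length at most $2\sqrt T$. Our unit ball is the convex hull of these sums and $B_2$. In particular, $|x|\le2\sqrt T\|x\|$.

*The answers.* Consider a method using fewer than $mT$ values. Count its output as a query, pad the sequence if necessary, and divide it into $T$ blocks of $m$ queries.

After block $j$ we define vectors $e_j,g_j$ and a finite set $\mathcal A_j\subset B_2$, starting with $\mathcal A_0=\emptyset$. Put
$$E_j=\operatorname{span}(e_1,\dots,e_j),\qquad K_j=\operatorname{conv}\big(\mathcal A_j\cup(B_2\cap E_j^\perp)\big),$$
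$$W_j(x)=\max_{a\in K_j}\left\{\frac{\langle a,x\rangle}r-\frac{|a|^2}2\right\}\ \ge\ \frac{\operatorname{dist}(x,E_j)}r-\frac12. \tag{17}$$
A query $x$ in block $j$ receives the answer $S_{1/20}\big(\phi_j(x),W_{j-1}(x)-1,-\frac3{20}\big)$, where
$$\phi_j(x)=S_\delta\big((\langle g_i,x\rangle-2i\delta)_{i<j},\ -2j\delta\big).$$
Every answer is at least $-(2T+1)\delta-\frac1{20}\ge-0.08$.

The maximizer in $W_{j-1}(x)$ is a convex combination of elements of $\mathcal A_{j-1}$ and one vector of $B_2\cap E_{j-1}^\perp$. Record this vector. Adding all vectors recorded during the block to $\mathcal A_{j-1}$ gives $\mathcal A_j$.

Let $P_j$ be the projection onto the orthogonal complement of $E_{j-1}$ and the queries of block $j$. Its rank is at least $n/2$. Apply Lemma 3 to $P_j$, with $\mathcal T$ consisting of $\mathcal A_j$, the vectors $g_1,\dots,g_{j-1}$, and the vectors $P_jx$ for all queries so far. Multiply the resulting $d_i$ by an independent random sign to obtain $e_j$, and set $g_j=P_je_j$.

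Since $P_j$ vanishes on $E_{j-1}$, the chosen indices are distinct. Lemma 3 also gives $\|g_j\|_*\le1+T\gamma$.

*Consistency.* Define
$$\phi(x)=S_\delta\big((\langle g_i,x\rangle-2i\delta)_{i\le T}\big),\qquad f(x)=S_{1/20}\big(\phi(x),W_T(x)-1,-\tfrac3{20}\big).$$
Let $x$ be a query in block $j$. The sets $K_i$ decrease, and the maximizer in $W_{j-1}(x)$ belongs to $\operatorname{conv}\mathcal A_j\subseteq K_T$. Hence $W_T(x)=W_{j-1}(x)$.

Put $\Delta=\operatorname{dist}(x,E_{j-1})/r$. We have $\langle g_j,x\rangle=0$, and for $i>j$,
$$|\langle g_i,x\rangle|\le\gamma|P_ix|\le\delta\Delta/3.$$
Let $t^*\ge-2j\delta$ be the largest of the first $j$ arguments of $\phi(x)$. There are two cases.

- If all later arguments are at most $t^*-\delta$, they can be deleted, and $\phi(x)=\phi_j(x)$.
- Otherwise $\Delta>3$, and all arguments are at most $\delta\Delta/3$. By (17), $W_T(x)-1\ge\Delta/2$. Thus both $\phi(x)$ and $\phi_j(x)$ can be deleted from $S_{1/20}$.

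In either case, $f(x)$ equals the answer given.

*The minimizer.* Put $x^*=-\sum_je_j$. Then $\mathbb E|x^*|^2=T$, so $\|x^*\|\le1$ with probability at least $\frac34$.

For a vector $a$ recorded in block $j$, the sum $\langle a,x^*\rangle=-\sum_{l\ge j}\langle a,e_l\rangle$ consists of martingale differences bounded by $\gamma$. The same is true of $\sum_{l>j}\langle g_j,e_l\rangle$. By Azuma's inequality, with probability at least $1-2/n$, all these sums have absolute value at most
$$\gamma\sqrt{6T\ln n}\le\min\{\tfrac1{20},\tfrac r2\}.$$
Here we used the upper bound on $T$.

Fix signs for which both events occur. Then $\phi(x^*)\le-\frac14+\frac1{20}=-\frac15$ and $W_T(x^*)\le\frac12$. The first two arguments of $f(x^*)$ can therefore be deleted. Thus $f(x^*)=S_{1/20}(-\frac3{20})$, which is a lower bound for $f$ everywhere. So $x^*$ is a minimizer, $f^*\le-0.15$, and the error of the method exceeds $\frac1{20}$.

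*Smoothness.* The function $f$ is convex. In our norm, $\phi$ and $W_T$ have Lipschitz constants $G_1=1+T\gamma$ and $G_2=2\sqrt T/r$. Their gradients have Lipschitz constants $eG_1^2\ln T/\delta$ and $G_2^2$. For $W_T$, this holds because $r\nabla W_T(x)$ is the projection of $x/r$ onto $K_T$. By the chain rule, $\nabla f$ has Lipschitz constant
$$L_T\le C(TG_1^2+G_2^2)\ln T\le C\left(T+\frac{T^3\ln n}n\right)\ln T.$$

Choose $T=\lfloor c\min\{H/\ln H,(nH)^{1/3}/\ln n\}\rfloor$ with $c$ small. For $C\le H\le n$, this value is admissible and $20L_T\le H$. Then $20f/H$ is an instance of (1) on which the error exceeds $1/H$. □

## 6 Accelerated Random Search

To complete the comparison, we show that Theorem 5 has no analogue for random methods. For a probability measure $\nu$ on $\{x:\|x\|\le2\}$, let $z_\nu$ be its mean and $\Sigma_\nu$ its covariance in a fixed basis. Define
$$\psi(s)=\max_\nu\left\{\langle s,z_\nu\rangle+\tfrac12\ln\det\Sigma_\nu\right\}. \tag{18}$$
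By compactness and Carathéodory's theorem, the maximum is attained at a finitely supported measure.

**Lemma 4** *Let $z,\Sigma$ correspond to a maximizer in (18). Then, for all $v\in E^*$,*
$$\psi(s+v)\le\psi(s)+\langle v,z\rangle+\tfrac12\langle v,\Sigma v\rangle,\qquad\psi(s)-\langle s,x^*\rangle\ge\psi(0)-n\ln2.$$

*Proof* Let another measure have mean $z+h$ and covariance $\Sigma'$. Mixing it into the maximizer with weight $\theta$ gives the covariance $(1-\theta)\Sigma+\theta\Sigma'+\theta(1-\theta)hh^T$. Optimality at $\theta=0$ implies
$$\langle s,h\rangle+\tfrac12\left[\operatorname{tr}(\Sigma^{-1}\Sigma')-n\right]\le-\tfrac12\langle\Sigma^{-1}h,h\rangle.$$
The bracket is at least $\ln\det\Sigma'-\ln\det\Sigma$. Add $\langle v,z+h\rangle$ to both sides and maximize the right-hand side in $h$. This proves the first inequality.

For the second, symmetrize a maximizer for $s=0$, which does not decrease its covariance. If $X$ has the resulting law, substitute the law of $x^*+X/2$ into (18). □

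> **Method $\mathcal{RS}$:** Set $A_0=0$, $x_0=0$, $s_0=0$.
>
> **Iteration $k\ge0$.**
>
> a) Solve (18) at $s_k$. Let the solution have mean $z$, covariance $\Sigma$, and atoms $z+u_i$ with weights $\nu_i$. Put $\beta_i=\langle\Sigma^{-1}u_i,u_i\rangle^{1/2}$ and $\beta=\sum_i\nu_i\beta_i$. For $u_i\ne0$, put $w_i=(\beta/\beta_i)\Sigma^{-1}u_i$.
>
> b) Find $a>0$ from $17na^2=A_k+a=A_{k+1}$. Set $y=(A_kx_k+az)/A_{k+1}$.
>
> c) Choose $\mu>0$ with $64A_{k+1}\mu^2+24a\mu\max_i\|w_i\|_*\le2^{-k}/100$. Draw $i$ with probability $\nu_i\beta_i/\beta$, and compute $\hat d=(f(y+\mu u_i)-f(y))/\mu$.
>
> d) Set $x_{k+1}=y-\hat d\,u_i/16$ and $s_{k+1}=s_k-a\hat d\,w_i$.

**Theorem 6** *In every norm, method $\mathcal{RS}$ satisfies*
$$\mathbb Ef(x_k)-f^*\le\frac{49n^2LR^2}{k^2},\qquad k\ge1.$$

*Proof* Put $d=\langle\nabla f(y),u_i\rangle$ and $e=\hat d-d$. Since $\|u_i\|\le4$, we have $|e|\le8\mu$ and
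$$f(x_{k+1})\le f(y)+\tfrac1{32}(e^2-d^2).$$
Conditionally on the past, $\mathbb E(dw_i)=\nabla f(y)$.Moreover, $\langle w_i,\Sigma w_i\rangle=\beta^2\le\sum_l\nu_l\beta_l^2=n$. The quadratic term in Lemma 4 is therefore at most
$$\tfrac12na^2\hat d^{\,2}\le\tfrac1{34}A_{k+1}\left(\tfrac{17}{16}d^2+17e^2\right)=A_{k+1}\left(\tfrac1{32}d^2+\tfrac12e^2\right).$$

Let $P_k=A_k(f(x_k)-f^*)+\psi(s_k)-\langle s_k,x^*\rangle$. Combine these estimates with (4) at $u=y$, and use $\|z-x^*\|\le3$. The terms in $d^2$ cancel, and Step c) gives
$$\mathbb EP_{k+1}\le\mathbb EP_k+2^{-k}/100.$$
By Lemma 4, $A_k(\mathbb Ef(x_k)-f^*)\le n\ln2+0.02$. Each iteration increases $\sqrt{A_k}$ by at least $(68n)^{-1/2}$, and the bound follows. □

## 7 Conclusion

The rate of [13] can be guaranteed deterministically in norms such as $\ell_\infty$, where gradient methods cannot be accelerated. In general norms it requires randomization. At $H=\sqrt n$, for instance, random search needs $O(n^{5/4})$ values, while deterministic search can need $\Omega(n^{3/2}/\ln n)$.

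Our results concern the number of function values only. The constant in Lemma 2 is very large, and we make no claim of practical efficiency. Two questions remain open: the logarithmic gap between Theorems 4 and 5, and the optimality of Theorem 4.2 for $n<H<n^2$.

## Appendix: Proof of Theorem 1

We use four classical facts. Below, $\xi$ is a standard Gaussian vector for the Euclidean structure in question, and $1\le m\le n$.

- **(F1)** (Kashin, Garnaev–Gluskin [9].) Some subspace of $\mathbb R^n$ of codimension less than $m$ satisfies $\|g\|_2^2\le Cm^{-1}\ln(en/m)\|g\|_1^2$.
- **(F2)** (Milman, Pajor–Tomczak-Jaegermann [14, Ch. 5].) For every Euclidean structure, some subspace of $E^*$ of codimension less than $m$ satisfies $|g|\le Cm^{-1/2}(\mathbb E\|\xi\|)\|g\|_*$.
- **(F3)** (Pisier's bound on the Gaussian projection [14, Ch. 2].) If $Z:\mathbb R^n\to E$ is measurable, $\|Z\|\le1$, and $Q=\mathbb E(Z(\xi)\xi^T)$, then $\mathbb E\|Q\xi\|\le C\ln n$.
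- **(F4)** (Figiel–Tomczak-Jaegermann, Pisier [14, Ch. 3].) Some Euclidean structure satisfies $\mathbb E\|\xi\|\cdot\mathbb E\|\xi\|_*\le Cn\ln n$.

Taking $m=\lceil Cn/t\rceil$ in (F2), or $V_t=\{0\}$ if $m>n$, we see that
$$\mathbb E\|\xi\|=O(\sqrt n)\quad\text{implies compatibility with }\kappa=O(1). \tag{19}$$

*First statement.* For $\ell_p$, use $\|x\|=n^{-1/p}\|x\|_p$ and $|x|=n^{-1/2}\|x\|_2$. The dual norms satisfy
$$\|g\|_1\le\|g\|_*\le|g|=\sqrt n\,\|g\|_2.$$
Since $\ln(en/m)\le3(n/m)^{1/3}$, fact (F1) with $m=\lceil Cnt^{-3/4}\rceil$ gives (5).

For $d\times d$ matrices, $n=d^2$, use $\|X\|=d^{-1/p}\|X\|_{S_p}$ and $|X|=d^{-1/2}\|X\|_{S_2}$. Again $\|g\|_*\le|g|$. A matrix with independent standard Gaussian entries has expected operator norm at most $2\sqrt d$. Hence $\mathbb E\|\xi\|\le2\sqrt n$, and (19) applies.

In both cases, take $|\cdot|_s=|\cdot|$ and $\omega(s)=\frac12(1+|s|^2)$.

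*Second statement.* Scale the structure from (F4) so that $\mathbb E\|\xi\|=\sqrt n$ and $\mathbb E\|\xi\|_*\le C\sqrt n\ln n$. Define
$$\omega(s)=\mathbb E\|s+\sigma\xi\|_*,\qquad M_s=\nabla^2\omega(s),\qquad|v|_s^2=7\left(|v|^2+|M_sv|^2\right).$$
Jensen's inequality gives (7) with the stated $\Gamma$.

Let $Z(\xi)$ be the gradient of $\|\cdot\|_*$ at $s+\sigma\xi$. It exists almost surely, and $\|Z\|\le1$. Gaussian integration by parts gives $M_s=\sigma^{-1}\mathbb E(Z\xi^T)$. By (F3) and the assumption on $\sigma$,
$$\mathbb E\|M_s\xi\|\le\frac{C\ln n}\sigma\le C\sqrt n,\qquad\operatorname{tr}M_s\le\frac{\mathbb E\|\xi\|_*}\sigma\le Cn.$$
The standard Gaussian vector in $E$ associated with $|\cdot|_s$ has the law of $\sqrt7(\xi+M_s\xi')$, where $\xi'$ is an independent copy of $\xi$. Thus (19) shows that $|\cdot|_s$ is compatible.

It remains to prove (8). By the trace bound, there is $q$ with $1\le q\le C\ln n$ and $M_s\preceq e^qI$ for all $s$. Put $\rho=\sigma/\sqrt q$, and let $|v|_s\le\rho$.

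The second distributional derivative of $\|\cdot\|_*$ along $v$ is a nonnegative measure $\mathfrak m$. Denoting the density of $\sigma\xi$ by $\varphi$, we have
$$\chi(\theta):=e^{\theta^2|v|^2/(2\sigma^2)}\langle v,M_{s+\theta v}v\rangle=\int e^{\theta\langle y-s,v\rangle/\sigma^2}\varphi(y-s)\,\mathfrak m(dy).$$
Hence $\chi$ is log-convex. With $\Lambda=\frac32(|v|^2+|M_sv|^2)$, we have $\chi(0)\le\Lambda$ and $\chi(q)\le e^{3q/2}\Lambda$. Therefore, for $0\le\theta\le1$,
$$\langle v,M_{s+\theta v}v\rangle\le\chi(\theta)\le e^{3/2}\Lambda\le|v|_s^2.$$
Taylor's formula gives (8). □
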